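\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WoS}{\mathrm{WoS}}
\newcommand{\one}{\mathbf{1}}

\title{Menu Selection under Independent Self-Service:\\ A Tight Factor of $e$ for Large Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How much food must be ordered so that agents with dietary restrictions can serve themselves, in any order, without anyone going hungry? Aziz, Mattei, Narang and Roy showed that when $n$ agents choose adversarially, the answer can be $\Omega(n)$ times what a central planner needs. They asked what stochastic information about consumption can achieve.

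We answer this for agents who choose independently, by rules known to the planner. The rules may differ between agents and may depend on how much of each dish is left. They need only be \emph{regular}: adding food never makes a given serving more likely to be taken. For a fixed set of options, $(e+o(1))n$ servings then feed everyone with high probability in every arrival order. For random utility rules, such a menu can be computed in polynomial time from simulated choices. No constant below $e$ works for all instances, however the menu is chosen, even if every agent takes a uniformly random acceptable serving.

For uniform choices and laminar acceptability sets, the tight constant is $2$. For regular rules and a random arrival order, it is $1$. When the number of options may grow with $n$, the worst-case factor is $(1+o(1))\ln n/\ln\ln n$. Independence is essential: if all agents follow one shared random ranking of the servings, no constant factor suffices.
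\end{abstract}

\section{Introduction}

At a buffet, the host decides what is on the table but not who eats it. A guest who eats everything may take the last vegetarian portion, and a vegetarian further back in the queue then has nothing. Hosts guard against this by ordering too much. The same problem arises whenever supply is fixed in advance and users then help themselves.

Aziz, Mattei, Narang and Roy~\cite{AMNR} formalized it as \textsc{Menu Selection}. In their optimistic model, a planner fills every plate. In their pessimistic model, an adversary picks both the order of the agents and what each of them eats. The ratio between the smallest menus in the two models can reach $(n+4)/4$. The next example shows where such a gap comes from.

\begin{example}[Motivating Example]\label{ex:star}
There are $m$ dishes. For each dish, $k$ agents can eat nothing else. Another $km$ agents eat everything. A planner needs $2km$ servings. A pessimist fears that all flexible agents will come first and choose the same dish, and so orders $k(m+1)$ servings of each. This is $(m+1)/2$ times as much, however large the crowd is.
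\end{example}

Agents who choose independently are unlikely to act in concert like this. The order of the queue, however, is often neither known nor random. It matters because choices depend on what is left on the table. When one dish runs low, demand moves to others, which run low in turn. The planner needs a single menu that survives every such cascade. Aziz et al.\ close by proposing that stochastic information be brought into their model. We determine the worst-case cost of self-service when this is done.

\subsection*{Our Contributions}

\textbf{Conceptual Contribution.} Each agent chooses independently, by a known regular rule. The simplest example is the \emph{uniform rule}, under which she takes a uniformly random acceptable serving. The arrival order remains adversarial. The \emph{waste of self-service} compares the smallest menu that feeds everyone with probability at least $1-\delta$ to the smallest optimistic menu. Table~\ref{tab:results} summarizes our bounds on it.

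\medskip\noindent\textbf{The Factor $e$.} Our main result is that the worst-case waste of self-service in a large crowd is exactly $e$. For any regular rules on $m$ options, $en+\widetilde O(\sqrt{nm}+m)$ servings suffice, before rounding to whole dishes (Theorem~\ref{thm:upper}). The menu is roughly $e$ times a stock at which the expected demand for each option equals its supply. For the uniform rule, that stock is the one maximizing Nash welfare. The matching lower bound uses only the uniform rule and holds against \emph{every} menu (Theorem~\ref{thm:lower}).

\medskip\noindent\textbf{Structured Instances.} Under the uniform rule, the tight constant for laminar acceptability sets is $2$ (Theorem~\ref{thm:laminar}). Aziz et al.\ conjecture that laminar instances are the worst ones for pessimism. The analogous statement for self-service in large crowds is therefore false.

\medskip\noindent\textbf{The Role of Each Assumption.} If the crowd need not be large compared with the number of options, the worst-case waste is $(1+o(1))\ln n/\ln\ln n$ (Theorem~\ref{thm:finite}). If the crowd is large and arrives in random order, the waste tends to $1$ (Theorem~\ref{thm:random}). If the agents share one random ranking of the servings, it is unbounded (Theorem~\ref{thm:ranking}).

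\medskip\noindent\textbf{Consequences for Online Matching.} The uniform rule and the shared ranking are the algorithms \textsc{Random} and \textsc{Ranking} of Karp, Vazirani and Vazirani~\cite{KVV}. With a given supply, their competitive ratios are $1/2$ and $1-1/e$. Suppose instead that the requests are known up to their order, and the supply is chosen so that all of them are matched. In large markets the comparison is then reversed: \textsc{Random} needs a factor of $e$, while no constant is enough for \textsc{Ranking}.

\begin{table}[t]
\centering\small
\begin{tabular}{lllcc}
\toprule
Choices & Acceptability & Order & Large crowd & All $n$-agent instances\\
\midrule
Adversarial \cite{AMNR} & Laminar & Any & Unbounded & $\Theta(n)$\\
Regular & General & Any & $e$ & $(1+o(1))\ln n/\ln\ln n$\\
Uniform & General & Any & $e$ & $(1+o(1))\ln n/\ln\ln n$\\
Uniform & Laminar & Any & $2$ & $(1+o(1))\ln n/\ln\ln n$\\
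Regular & General & Random & $1$ & \\
Shared ranking & Laminar & Any & Unbounded & \\
\bottomrule
\end{tabular}
\caption{Worst-case ratio to the smallest optimistic menu, for a fixed failure probability. All rows but the first are new.}
\label{tab:results}
\end{table}

\medskip
Appendix~\ref{app:related} discusses earlier work and the ideas we borrow. Proofs not given in the main text appear in Appendices~\ref{app:alg} and~\ref{app:other}.

\section{Model}\label{sec:model}

We use the notation of~\cite{AMNR}. An instance $I$ has a set $N$ of $n$ agents and a set $O$ of options. Option $o$ is sold in dishes of $s_o\ge1$ servings. Agent $i$ needs one serving from her nonempty acceptability set $A_i\subseteq O$. The instance is \emph{laminar} if any two acceptability sets are nested or disjoint. For a vector $z$ indexed by options, write $z(A)=\sum_{o\in A}z_o$ and $|z|=z(O)$.

A \emph{stock} is a vector $z\in\mathbb Z_{\ge0}^O$ of numbers of servings. A \emph{menu} is a stock $c$ in which each $c_o$ is a multiple of $s_o$, and its size is $|c|$. It is \emph{optimistically valid} if the agents can be matched to distinct acceptable servings. Let $\OPT(I)$ be the least size of such a menu, so that $n\le\OPT(I)\le n+s(O)$. A \emph{cover} is a set of options that meets every $A_i$.

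\subsection*{Self-Service Consumption}

Agents arrive one at a time. Suppose agent $i$ finds the stock $z$. If $z(A_i)=0$, she goes hungry. Otherwise she takes one acceptable serving. Conditionally on everything that has happened, she takes any particular serving of $o$ with probability $h_{io}(z)$. She thus chooses option $o$ with probability $z_oh_{io}(z)$. We call $h_i$ her \emph{rule}. Independence means that these probabilities depend on the past only through $z$.

\begin{definition}[Regular Rule]
A rule is \emph{regular} if $h_{io}(z')\le h_{io}(z)$ whenever $z'\ge z$ and $z_o\ge1$.
\end{definition}

This is the regularity axiom of Block and Marschak~\cite{BM}, applied to individual servings.

\begin{example}[Random Utility Rules]
The agent privately draws a \emph{taste} from an arbitrary distribution. The taste assigns a continuous distribution to each acceptable option. Every acceptable serving receives an independent score from the distribution of its option, and she takes the serving with the lowest score. Adding servings only adds competitors, so the rule is regular. Score distributions with disjoint supports give any distribution over preference orders on options. Identical score distributions give the \emph{uniform rule}, $h_{io}(z)=1/z(A_i)$ for $o\in A_i$.
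\end{example}

The \emph{pressure} on an option $o$ with $z_o\ge 1$ is $H_o(z)=\sum_i h_{io}(z)$. Each agent takes at most one serving, so
\begin{equation}\label{eq:total}
h_{io}(z)\le 1/z_o\qquad\text{and}\qquad \sum_{o:\,z_o\ge1}z_oH_o(z)\le n .
\end{equation}

\subsection*{Waste of Self-Service}

Throughout, $\delta\in(0,1)$.

\begin{definition}[Valid Menus and Waste]
A menu is \emph{$\delta$-valid} if, for every arrival order, all agents are fed with probability at least $1-\delta$. The \emph{waste of self-service} $\WoS_\delta(I)$ is the least size of a $\delta$-valid menu, divided by $\OPT(I)$. Let $kI$ be the instance with $k$ independent copies of each agent. The \emph{large-crowd waste} is $\WoS^\infty_\delta(I)=\limsup_{k\to\infty}\WoS_\delta(kI)$.
\end{definition}

Our upper bounds for arbitrary orders remain true when an adversary selects each agent after seeing the earlier choices. Our lower bounds use fixed orders.

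\section{Constructing Valid Menus}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose that all rules are regular. Let $S$ be a cover with $m$ options, and let $L=\ln(4nm/\delta)$. There is a $\delta$-valid menu of size at most
\[
en+O\big(\sqrt{nmL}+mL\big)+s(S),
\]
where the implied constant is absolute. In particular, $\WoS^\infty_\delta(I)\le e$.
\end{theorem}

We first find a stock $f$, the \emph{floor}, at which every pressure is small. While the stock stays above the floor, regularity bounds the risk to each serving, whatever the order. We then order enough for the stock to stay above the floor. The first step is an analogue of the existence of stable lotteries~\cite{CJMW,CRTW}.

\begin{lemma}[Floor]\label{lem:floor}
Suppose that all rules are regular, $S$ is a cover with $m$ options, and $b>0$. There is a stock $f$ supported on $S$ with $|f|\le bn+2m$ such that $f_o\ge2$ and $H_o(f)\le1/b$ for all $o\in S$.
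\end{lemma}

\begin{proof}
Let $\Delta=\{x\in\mathbb R^S_{\ge0}:|x|\le bn\}$. For $x\in\Delta$, form a random stock $Z$ on $S$ by independently rounding each $x_o+1$ to an adjacent integer, preserving its mean. The law of $Z$ is continuous in $x$. By~\eqref{eq:total}, the map
\[
x\longmapsto\big(b\,\E[Z_oH_o(Z)]\big)_{o\in S}
\]
sends $\Delta$ continuously into itself. Let $x$ be a fixed point, which exists by Brouwer's theorem, and put $f_o=\lfloor x_o\rfloor+2$ for $o\in S$. Then $Z\le f$ always, so regularity gives
\[
x_o=b\,\E[Z_oH_o(Z)]\ge b\,(x_o+1)H_o(f).\qedhere
\]
\end{proof}

\begin{lemma}[Survival]\label{lem:survival}
Suppose that all rules are regular. Let $f$ be a stock whose support is a cover $S$, and put $P_o=\prod_i(1-h_{io}(f))$. Start from a stock $c\ge f$. For any arrival order and any numbers $\theta_o\in(0,1]$, the probability that the stock ever violates $z\ge f$ is at most
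\[
\sum_{o\in S}\theta_o^{-f_o}\big(1-(1-\theta_o)P_o\big)^{c_o}.
\]
If $\mu_o:=c_oP_o\ge f_o$, the term for $o$ can be made at most $\exp\big(-(\mu_o-f_o)^2/(2\mu_o)\big)$. If there is no violation, every agent is fed.
\end{lemma}

\begin{proof}
Fix $o\in S$ and write $\theta=\theta_o$. After $t$ arrivals, let $z(t)$ be the stock, and let $Q_t$ be the product of $1-h_{io}(f)$ over the agents still to come. Put
\[
Y_t=\big(1-(1-\theta)Q_t\big)^{z_o(t)},
\]
and stop the process at the first violation. We claim that $Y_t$ is a supermartingale.

Suppose $z=z(t)\ge f$ and agent $i$ is next. Write $a=h_{io}(f)$ and $u=1-(1-\theta)Q_{t+1}\in[\theta,1]$. By regularity, she chooses $o$ with probability at most $z_oa$. Bernoulli's inequality gives
\[
\E[Y_{t+1}\mid\text{past},i]\le u^{z_o}\big(1+z_oa(u^{-1}-1)\big)\le\big(u+a(1-u)\big)^{z_o}=Y_t,
\]
where the last step uses $Q_t=(1-a)Q_{t+1}$.

If the first violation occurs at $o$, the stopped value of $Y$ is at least $\theta^{f_o}$. This event therefore has probability at most $\theta^{-f_o}Y_0$. Summing over $o$ proves the first claim.

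For the second claim, take $\theta=f_o/\mu_o$. The term is then at most $\exp(-\mu_o(1-\theta+\theta\ln\theta))$, and $1-\theta+\theta\ln\theta\ge(1-\theta)^2/2$ on $(0,1]$. The last claim holds because $S$ is a cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $f$ from Lemma~\ref{lem:floor} with $b=1$. For $0\le a\le1/f_o\le1/2$ we have $-\ln(1-a)\le a/(1-a)\le a(1+2/f_o)$. Since $H_o(f)\le1$, it follows that
\[
1/P_o\le K_o:=\exp(1+2/f_o)=e+O(1/f_o).
\]
For $o\in S$, let $c_o$ be the least multiple of $s_o$ that is at least $K_o(f_o+\sqrt{2Lf_o}+2L)$. Order nothing else. Then $\mu_o\ge f_o+\sqrt{2Lf_o}+2L$, which implies $(\mu_o-f_o)^2\ge2L\mu_o$. By Lemma~\ref{lem:survival}, the failure probability is at most $me^{-L}\le\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:size}
|c|\le e|f|+O\big(\sqrt{|f|mL}+mL\big)+s(S).
\end{equation}
Substituting $|f|\le n+2m$ proves the size bound. Applied to $kI$, the bound is $ekn+o(k)$, while $\OPT(kI)\ge kn$.
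\end{proof}

\begin{remark}[The Nash Menu]
For the uniform rule, let $x\ge0$ maximize $\sum_i\ln x(A_i)$ among vectors supported on $S$ with $|x|=n$. The first-order conditions say that $\sum_{i:\,o\in A_i}1/x(A_i)\le1$ for every $o\in S$. Hence $f_o=\lfloor x_o\rfloor+2$ is a floor. The resulting menu divides $n$ servings by the Nash product rule~\cite{BMS,FGM}, multiplies by $e$, and adds a safety margin.
\end{remark}

For random utility rules, Brouwer's theorem can be replaced by an algorithm. It needs no description of the rules, only the ability to simulate an agent's choice at a given stock.

\begin{proposition}\label{prop:alg}
Suppose that all agents follow random utility rules. Given a cover $S$ with $m$ options, a randomized algorithm finds a menu as in Theorem~\ref{thm:upper} with probability at least $1-\delta$. It uses $\mathrm{poly}(n,m,\ln(1/\delta))$ arithmetic operations, Poisson samples and simulated choices.
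\end{proposition}

\section{Tightness of the Factor \texorpdfstring{$e$}{e}}\label{sec:lower}

A planner is free to drop options or to concentrate the food on a few of them. We now show that no such strategy improves the constant.

\begin{theorem}\label{thm:lower}
For every integer $p\ge16$ there is an instance $I_p$, with unit serving sizes and the uniform rule, such that for every $\delta\in(0,1)$,
\[
\WoS_\delta^\infty(I_p)\ge e^{1-1/p}\,\frac{p-15}{p+1}.
\]
Hence the supremum of $\WoS_\delta^\infty$ equals $e$, both for the uniform rule and over all regular rules.
\end{theorem}

\subsection{A Deterministic Limit}

The \emph{group} $A$ consists of the $n_A\ge1$ agents whose acceptability set is $A$. We say that it can be \emph{served} from a real vector $z\ge0$ if $z(A)\ge n_A$. Serving it multiplies $z_o$ by $1-n_A/z(A)$ for each $o\in A$. A vector $c\in\mathbb R^O_{\ge0}$ is \emph{robust} if every sequence of distinct groups can be served, starting from $c$.

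\begin{lemma}\label{lem:limit}
Under the uniform rule, there is a robust vector $c$ with $|c|=n\cdot\liminf_k\WoS_\delta(kI)$.
\end{lemma}

\begin{proof}
Let $c^k$ be a smallest $\delta$-valid menu for $kI$. These menus have size $O(k)$, and $\OPT(kI)/k\to n$. Along some subsequence, $c^k/k$ therefore converges to a vector $c$ of the stated size.

When the $kn_A$ copies of a group arrive consecutively, they take a uniformly random set of $kn_A$ servings from $A$, or all the servings if there are fewer. The number taken from each option is hypergeometric, with variance $O(k)$. By induction along any sequence of groups that can be served from $c$, the stock divided by $k$ converges in probability to the deterministic vector defined above. If the next group had $z(A)<n_A$, one of its agents would go hungry with probability tending to $1$. This would contradict $\delta$-validity.
\end{proof}

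\subsection{The Instance}

The construction has two features. It looks locally like a tree, so the neighbors of an option can be depleted without touching the option itself. Its acceptability sets also come in many sizes, so a small menu cannot contain a dominant option for most of them. Geometrically growing sizes play a similar role in lower bounds for unique coverage~\cite{DFHS}.

Let $J=p^2$, and let $G$ be the free product of cyclic groups $C_1,\dots,C_J$ with $|C_j|=2^j$. Each element of $G$ is a unique \emph{reduced word}: a product of non-identity elements of the factors, called letters, in which consecutive letters come from different factors. A free product of finite groups is residually finite~\cite{Gru}, meaning that any finitely many distinct elements remain distinct in some finite quotient. Let $O$ be a finite quotient of $G$ in which all reduced words of length at most $J$ remain distinct.

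The options of $I_p$ are the elements of $O$. A \emph{line} is a coset $oC_j$. Every option lies on exactly one line of each size $2,4,\dots,2^J$. Each line $A$ is the acceptability set of $|A|$ agents, and each singleton $\{o\}$ is the acceptability set of $p$ agents. Thus $n=(p^2+p)|O|$.

Let $U_t(o,j)$ be the set of options $ow$, where $w$ is a possibly empty reduced word of length at most $t$ that does not begin with a letter of $C_j$. For $t<J$, consider the sets
\begin{equation}\label{eq:branches}
U_t(o\gamma,j'),\qquad j'\ne j,\quad\gamma\in C_{j'}\setminus\{1\}.
\end{equation}
Each consists of the options $ow$ for which $w$ has length at most $t+1$ and first letter $\gamma$. These sets are therefore pairwise disjoint subsets of $U_{t+1}(o,j)\setminus\{o\}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:limit}, it suffices to show that every robust vector $c$ satisfies
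\begin{equation}\label{eq:goal}
|c|\ge e^{1-1/p}(p^2-15p)|O|.
\end{equation}
We may assume $|c|\le3J|O|$, since otherwise this is immediate.

\medskip\noindent\emph{Step 1: Extracting a floor.}
Let $y_t(o,j)$ be the least amount of $o$ that can be reached from $c$ by serving a sequence of distinct lines contained in $U_t(o,j)$. Put $r_t(o)=\max_jy_t(o,j)$. The group $\{o\}$ may follow any such sequence, so
\[
p\le r_{t+1}(o)\le r_t(o)\le c_o .
\]
By averaging, some $t\in\{0,\dots,J-1\}$ has $|r_t|-|r_{t+1}|\le|c|/J\le3|O|$. Write $r=r_t$ and $r'=r_{t+1}$, and define
\[
\varphi_o=\sum_{\text{lines }A\ni o}\frac{|A|}{c_o+r(A)} .
\]
Since $r(A)\ge p|A|$, each term is at most $1/p$. In particular, $\varphi_o\le p$.

\medskip\noindent\emph{Step 2: Depleting one option.}
Fix $o$, and choose $j$ with $r'(o)=y_{t+1}(o,j)$. In each set of~\eqref{eq:branches}, serve a sequence of lines attaining $y_t(o\gamma,j')$. The sets are disjoint, so these sequences do not interact. Afterwards, each of the options $v=o\gamma$ has at most $r(v)$ left.

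Now serve the $J-1$ lines $oC_{j'}$ with $j'\ne j$. None of them has been served before. Each such line $A$ finds $z(A)\le c_o+r(A)$, so it multiplies the amount of $o$ by at most $\exp(-|A|/(c_o+r(A)))$. All the lines used lie in $U_{t+1}(o,j)$, and only one term of $\varphi_o$ is missing. Hence $r'(o)\le c_o\exp(1/p-\varphi_o)$. Using $e^\varphi\ge e\varphi$ and summing over $o$, we obtain
\begin{equation}\label{eq:step2}
|c|\ge e^{1-1/p}\sum_or'(o)\varphi_o\ge e^{1-1/p}\Big(\sum_or(o)\varphi_o-3p|O|\Big).
\end{equation}

\medskip\noindent\emph{Step 3: Counting the demand.}
The sizes of all lines add up to $J|O|$. Therefore
\[
\sum_or(o)\varphi_o
=\sum_{\text{lines }A}|A|\sum_{o\in A}\frac{r(o)}{r(A)}\Big(1-\frac{c_o}{c_o+r(A)}\Big)
=J|O|-\sum_oE_o,
\]
where
\[
E_o=\sum_{\text{lines }A\ni o}|A|\cdot\frac{r(o)}{r(A)}\cdot\frac{c_o}{c_o+r(A)} .
\]
Put $u=c_o/p$. Both fractions in $E_o$ are at most $\min\{1,u/|A|\}$. There is one line of each size through $o$, so
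\[
E_o\le\sum_{j\ge1:\,2^j\le u}2^j+\sum_{j\ge1:\,2^j>u}\frac{u^2}{2^j}\le4u .
\]
Thus $\sum_oE_o\le4|c|/p\le12p|O|$. Substituting in~\eqref{eq:step2} gives~\eqref{eq:goal}. The last assertion of the theorem follows by letting $p\to\infty$ and applying Theorem~\ref{thm:upper}.
\end{proof}

\section{Laminar Acceptability Relations}\label{sec:laminar}

\begin{theorem}\label{thm:laminar}
Under the uniform rule, the supremum of $\WoS_\delta^\infty(I)$ over laminar instances is $2$.
\end{theorem}

The lower bound uses the following instance $T_D$, for $D\ge2$. Take the complete tree of height $D$ with branching $B=D^3$. Its leaves are the options, with unit serving sizes. For each node $v$ of height $d\ge0$, there are $B^d$ agents who accept exactly the set $A^v$ of leaves in the subtree of $v$. A subtree of height $d$ thus contains $(d+1)B^d$ agents.

\begin{proof}
\emph{Upper bound.} Fix a laminar instance $I$ with $n$ agents and a number $\varepsilon>0$. We work in $kI$. Arrange the distinct acceptability sets $A^v$ in their containment forest. Let $n_v$ count the agents with $A_i=A^v$, and let $N_v\ge k$ count those with $A_i\subseteq A^v$. Define
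\[
t_v=\prod_{w\text{ a strict ancestor of }v}\Big(1-\frac{n_w}{N_w}\Big)>0,\qquad x_v=\frac{N_v}{t_v}.
\]
Over the children $u$ of an internal node $v$, the numbers $N_u$ add up to $N_v-n_v$, so the numbers $x_u$ add up to $x_v$. Hence $x$ adds up to $kn$ over all leaves. For each leaf $v$, choose one option in $A^v$ and order $(2+\varepsilon)x_v$ servings of it, rounded up to whole dishes. This menu $c$ has size at most $(2+\varepsilon)kn+s(O)$, and $c(A^v)\ge(2+\varepsilon)x_v$ for every node $v$.

We show that, with high probability, $z(A^v)\ge N_v$ for all $v$ at all times. This feeds everyone. Stop the process at the first violation, and fix $v$. Let $R$ count the agents still to come with $A_i\subseteq A^v$. Let $Q$ be the product with one factor $1-1/N_w$ for each agent still to come from each strict ancestor $w$. Consider
\[
X=Q\,z(A^v)-R .
\]
An agent from a strict ancestor $w$ eats from $A^v$ with probability $z(A^v)/z(A^w)\le z(A^v)/N_w$. Her factor leaves $Q$, so $X$ does not decrease in expectation. An agent with $A_i\subseteq A^v$ changes $X$ by $1-Q\ge0$. All other agents leave $X$ unchanged. So $X$ is a submartingale, and each increment is within $1$ of its conditional mean.

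Initially $Q\ge t_v$ by Bernoulli's inequality, so $X\ge(1+\varepsilon)N_v$. A violation at $v$ forces $X<N_v$. By Azuma's inequality, applied to the martingale part of $X$, this has probability at most
\[
\exp\big(-\varepsilon^2N_v^2/(2kn)\big)\le\exp\big(-\varepsilon^2k/(2n)\big).
\]
There are at most $n$ nodes, so the menu is $\delta$-valid for large $k$.

\medskip\noindent\emph{Lower bound.} Let $c$ be robust for $T_D$. We walk down from the root. Suppose we are at a node $v$ of height $d\ge1$, no group in its subtree has been served, and $z(A^v)=\kappa_dB^d$. Robustness gives $\kappa_d\ge d+1$.

Let $u$ be a child with the least stock. Serve all groups in the subtrees of the other children. They eat $(B-1)dB^{d-1}\ge(d-1)B^d$ in total. Then serve the group of $v$ and move to $u$. This gives
\[
\kappa_{d-1}\le\kappa_d-\frac{\kappa_d}{\kappa_d-(d-1)} .
\]
If $\kappa_d\le2(d-1)$, the fraction is at least $2$, and so $\kappa_{d-1}\le2(d-2)$. Starting from $\kappa_D\le2(D-1)$, we would reach $\kappa_1\le0$, which is impossible. Hence $|c|>2(D-1)B^D$. By Lemma~\ref{lem:limit}, $\WoS_\delta^\infty(T_D)\ge2(D-1)/(D+1)$, which tends to $2$.
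\end{proof}

\section{Varying the Assumptions}\label{sec:other}

The constant $e$ concerns a large crowd, an adversarial order and independent choices. We change these assumptions one at a time.

\subsection{Many Options}

\begin{theorem}\label{thm:finite}
Fix $\delta\in(0,1)$. The supremum of $\WoS_\delta(I)$ over $n$-agent instances with regular rules is $(1+o(1))\ln n/\ln\ln n$. The lower bound holds for laminar instances with unit serving sizes and the uniform rule.
\end{theorem}

\begin{proof}
Write $\ell=\ln n/\ln\ln n$, and let $n$ be large.

\medskip\noindent\emph{Upper bound.} Let $S$ be the support of a smallest optimistically valid menu. Then $S$ is a cover, $|S|\le n$, and $s(S)\le\OPT(I)$. Apply Lemma~\ref{lem:floor} with $b=\ln n/(\ln\ln n)^2\ge4$, and put
\[
a=\left\lceil\frac{\ln(n/\delta)}{\ln(b/2)}\right\rceil=(1+o(1))\ell .
\]
Order $2f_o+a$ servings of each $o\in S$, rounded up to whole dishes. We have $1-P_o\le H_o(f)\le1/b$. With $\theta_o=1/b$, each term in Lemma~\ref{lem:survival} is therefore at most
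\[
b^{f_o}(2/b)^{2f_o+a}\le(2/b)^a\le\delta/n .
\]
The menu is $\delta$-valid. Its size is at most $(2b+4+a)n+\OPT(I)\le(1+o(1))\ell\cdot\OPT(I)$.

\medskip\noindent\emph{Lower bound.} Let $w=\lceil n/\ln\ln n\rceil$. Take $n-w$ options, each with one agent who accepts nothing else, and add $w$ agents who accept everything. Here $\OPT(I)=n$. Fix $\varepsilon\in(0,1/2)$, and consider a menu of size between $n$ and $(1-2\varepsilon)\ell n$. At most $(1-\varepsilon)n$ options have more than $(1-\varepsilon)\ell$ servings. At least $\varepsilon n/2$ options thus have at most that many; call them \emph{small}.

Let the $w$ flexible agents come first. Equivalently, give the servings independent uniform labels in $[0,1]$ and remove the $w$ lowest. Put $\rho=w/(2\ell n)\ge1/(2\ln n)$. The number of labels below $\rho$ is binomial with mean at most $w/2$. With probability $1-o(1)$, all servings with such labels are removed. Each small option independently has all its labels below $\rho$ with probability at least $\rho^{(1-\varepsilon)\ell}\ge n^{-1+\varepsilon-o(1)}$. So with probability $1-o(1)$ some option is exhausted, and its agent goes hungry.
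\end{proof}

\subsection{Random Arrival Order}

In a large crowd, the factor $e$ disappears when the queue is shuffled.

\begin{theorem}\label{thm:random}
For all $m\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$ there is an $n_0$ with the following property. Suppose that an instance has $n\ge n_0$ agents, regular rules, and a cover $S$ with $m$ options. Then some menu of size at most $(1+\varepsilon)n+s(S)$ feeds everyone with probability at least $1-\delta$ when the arrival order is uniformly random.
\end{theorem}

\subsection{A Shared Ranking}

Under the uniform rule, each agent in effect follows her own uniformly random ranking of the servings. Suppose instead that one such ranking is drawn, and every agent takes her first available acceptable serving in it. Define $\delta$-validity and waste as before, with the order fixed before the ranking is drawn.

\begin{theorem}\label{thm:ranking}
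Under a shared ranking, the large-crowd waste of the laminar instance $T_D$ is at least $D^2/(32(D+1))$. This is $\Omega(\log m/\log\log m)$, where $m=D^{3D}$ is the number of options.
\end{theorem}

With independent rankings, the same instances have large-crowd waste at most $2$, by Theorem~\ref{thm:laminar}.

\section{Conclusions and Discussion}

For a large crowd whose choices are independent, regular and known in distribution, giving up control of both the plates and the queue costs a factor of at most $e$. This factor cannot be improved.

Several questions remain. Our lower bound uses very many options, and we do not know how quickly the worst case approaches $e$ as their number grows. Our algorithm approximates the smallest valid menu within $e+o(1)$ in a large crowd, but it compares itself only with $n$. A better approximation ratio may be possible. It would also be useful to know how much correlation between agents a constant factor can tolerate.

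\begin{thebibliography}{99}\small

\bibitem{AZM} S. Agrawal, M. Zadimoghaddam and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. \emph{ICML}, 2018.

\bibitem{AS} A. Aouad and D. Segev. The stability of MNL-based demand under dynamic customer substitution and its algorithmic implications. \emph{Operations Research} 71(4), 2023.

\bibitem{AKW} A. Arlotto, I. N. Keskin and Y. Wei. Online demand fulfillment problem with initial inventory placement: A regret analysis. Working paper, 2023.

\bibitem{ANR} Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms} 18(2), 1995.

\bibitem{AMNR} H. Aziz, N. Mattei, S. Narang and S. Roy. Menu selection: A computational approach to minimizing food waste. arXiv preprint, June 2026.

\bibitem{BM} H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}, Stanford University Press, 1960.

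\bibitem{BC} P. Boada-Collado and V. Mart\'inez-de-Alb\'eniz. Estimating and optimizing the impact of inventory on consumer choices in a fashion retail setting. \emph{Manufacturing \& Service Operations Management} 22(3), 2020.

\bibitem{BMS} A. Bogomolnaia, H. Moulin and R. Stong. Collective choice under dichotomous preferences. \emph{Journal of Economic Theory} 122(2), 2005.

\bibitem{CRTW} M. Charikar, P. Ramakrishnan, Z. Tan and K. Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025.

\bibitem{CJMW} Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.

\bibitem{DFHS} E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour. Combination can be hard: Approximability of the unique coverage problem. \emph{SIAM Journal on Computing} 38(4), 2008.

\bibitem{EM} B. Epstein and W. Ma. Optimizing inventory placement for a downstream online matching problem. arXiv:2403.04598, 2024.

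\bibitem{FGM} B. Fain, A. Goel and K. Munagala. The core of the participatory budgeting problem. \emph{WINE}, 2016.

\bibitem{Gru} K. W. Gruenberg. Residual properties of infinite soluble groups. \emph{Proceedings of the London Mathematical Society} (3) 7, 1957.

\bibitem{KVV} R. M. Karp, U. V. Vazirani and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. \emph{STOC}, 1990.

\bibitem{MvR} S. Mahajan and G. van Ryzin. Stocking retail assortments under dynamic consumer substitution. \emph{Operations Research} 49(3), 2001.

\bibitem{Min} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29(3), 1962.

\bibitem{Shah} N. Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.

\bibitem{ZMT} J. Zhang, W. Ma and H. Topaloglu. Leveraging the degree of dynamic substitution in assortment and inventory planning. \emph{Operations Research}, doi:10.1287/opre.2023.0181.

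\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The closest work is that of Aziz et al.~\cite{AMNR}. The problem, the optimistic benchmark, the laminar class and the idea of comparing consumption models by a ratio of menu sizes all come from there.

\paragraph{Choosing Supply for Online Matching.} Epstein and Ma~\cite{EM} and Arlotto, Keskin and Wei~\cite{AKW} place inventory ahead of an online fulfillment policy. They bound expected reward or regret, and requests may be rejected. Serving every request is the subject of online load balancing, where a logarithmic factor is unavoidable when the requests are unknown~\cite{ANR}. Proportional allocation~\cite{AZM} steers requests by weights that the planner sets separately from the capacities. Under our uniform rule, the weights are the remaining stock, so they must be paid for and they change as agents eat.

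\paragraph{Inventory Planning.} A large literature plans inventory for customers who substitute after a stockout~\cite{MvR,AS,ZMT}. There, choices depend on which products are available, and the objective is expected revenue or profit. Our rules may also depend on the quantities on display, an effect documented in retail~\cite{BC}. This dependence is what makes the order matter before anything has run out.

\paragraph{Relations to Social Choice.} The condition $H_o(f)\le1$ resembles the condition defining the stable lotteries of Cheng et al.~\cite{CJMW}, with servings in place of committee seats. Charikar et al.~\cite{CRTW} study and compute a version with independent draws, and Shah~\cite{Shah} lets the number of draws be random. Lemma~\ref{lem:floor} and Proposition~\ref{prop:alg} adapt this idea to our setting. For the uniform rule, the condition is the familiar optimality condition of the Nash product rule~\cite{BMS,FGM}.

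\section{Omitted Material from Section~\ref{sec:upper}}\label{app:alg}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
By the proof of Theorem~\ref{thm:upper} and~\eqref{eq:size}, it suffices to find a stock $f$ on $S$ with $f_o\ge2$, $H_o(f)\le1$ and $|f|\le n+O(\sqrt{nmL}+mL)$. We combine online gradient ascent~\cite{Zin} with Minty's argument for monotone operators~\cite{Min}.

Let $\one_o$ be the unit vector of $o$, and let $\one$ be the all-ones vector on $S$. For $\lambda\in\mathbb R_{\ge0}^S$, let $Z$ have independent Poisson coordinates with means $\lambda$, and put
\[
g_o(\lambda)=\E[H_o(Z+\one_o)].
\]

\noindent\emph{Monotonicity.} Fix an agent and her taste. Let $F_o$ be the distribution function of her scores for $o$, with $F_o=0$ if $o$ is unacceptable. Put $\Lambda=\sum_o\lambda_oF_o$. The probability that no serving of $Z$ scores below $u$ is $e^{-\Lambda(u)}$. Her contribution to $g_o(\lambda)$ is therefore $\int e^{-\Lambda}\,dF_o$. It follows that $g$ is nonincreasing in every coordinate. Since $\int e^{-\Lambda}d\Lambda\le1$, we also have $\langle g(\lambda),\lambda\rangle\le n$. We claim further that
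\begin{equation}\label{eq:mono}
\langle g(\lambda)-g(\lambda'),\lambda-\lambda'\rangle\le0 .
\end{equation}
Put $\Sigma=(\Lambda+\Lambda')/2$ and $\Psi=\cosh((\Lambda-\Lambda')/2)-1\ge0$. Both are continuous, have bounded variation, and vanish at $-\infty$. Moreover, $\Sigma$ is nondecreasing. Integrating by parts, her contribution to~\eqref{eq:mono} is
\[
\int(e^{-\Lambda}-e^{-\Lambda'})\,d(\Lambda-\Lambda')
=-4\int e^{-\Sigma}d\Psi
=-4\Big(e^{-\Sigma(\infty)}\Psi(\infty)+\int\Psi e^{-\Sigma}d\Sigma\Big)\le0 .
\]
Averaging over tastes and summing over agents proves~\eqref{eq:mono}.

\medskip\noindent\emph{The algorithm.} Let $M=n+1$, $\varepsilon=1/(2M)$ and $\Delta=\{\lambda\ge0:|\lambda|=M\}$. Start at any $\lambda^1\in\Delta$. In step $t$, sample $Z$ with means $\lambda^t$. For each $o$, simulate every agent at the stock $Z+\one_o$, and let $\hat g^t_o$ be the number who choose $o$, divided by $Z_o+1$. Then $\hat g^t\in[0,n]^S$ is an unbiased estimate of $g(\lambda^t)$. Let $\lambda^{t+1}$ be the Euclidean projection of $\lambda^t+\eta\hat g^t$ onto $\Delta$.

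Run $T$ steps with $\eta=\sqrt2M/(n\sqrt{mT})$. The diameter of $\Delta$ is at most $\sqrt2M$. Telescoping the squared distances from the iterates to any $\lambda\in\Delta$ gives
\[
\sum_t\langle\hat g^t,\lambda-\lambda^t\rangle\le\frac{M^2}{\eta}+\frac{\eta Tmn^2}{2}=nM\sqrt{2mT}.
\]
For each of the $m$ vertices $\lambda$ of $\Delta$, the terms $\langle g(\lambda^t)-\hat g^t,\lambda-\lambda^t\rangle$ are martingale differences bounded by $2nM$. By Azuma's inequality, with probability at least $1-me^{-L}\ge1-\delta$, all $m$ sums are at most $2nM\sqrt{2TL}$. The sums are affine in $\lambda$, so this bound extends to all of $\Delta$. For a suitable $T=O(n^6(m+L))$, we thus have
\[
\frac1T\sum_t\langle g(\lambda^t),\lambda-\lambda^t\rangle\le\varepsilon\qquad\text{for all }\lambda\in\Delta .
\]
Let $\bar\lambda$ be the average iterate. By~\eqref{eq:mono}, $\langle g(\lambda),\lambda-\bar\lambda\rangle\le\varepsilon$ for all $\lambda\in\Delta$.

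\medskip\noindent\emph{The floor.} Fix $o$ and take $\lambda=(1-1/M)\bar\lambda+\one_o\in\Delta$. Then $\lambda-\bar\lambda=(M\one_o-\lambda)/(M-1)$. Hence $Mg_o(\lambda)\le n+(M-1)\varepsilon$, which gives $g_o(\lambda)\le1-\varepsilon$. Put $\nu=\bar\lambda+\one$. Since $\nu\ge\lambda$, we have $g_o(\nu)\le1-\varepsilon$ for every $o$.

Set $f_o=\lceil\nu_o+\sqrt{2\nu_oL}+L\rceil+1$, and let $Z$ be Poisson with means $\nu$. Bernstein's inequality shows that $Z+\one\le f$ with probability at least $1-me^{-L}\ge1-\varepsilon$. Regularity now gives
\[
(1-\varepsilon)H_o(f)\le g_o(\nu)\le1-\varepsilon .
\]
The bound on $|f|$ follows from $|\nu|=n+1+m$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Omitted Material from Section~\ref{sec:other}}\label{app:other}

\subsection*{Random Arrival Order}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Choose $\eta\in(0,1)$ with $e^\eta(1+2\eta)<1+\varepsilon$, and let $R=\lceil m/\eta^2\rceil$. Implied constants below depend only on $m$ and $\eta$. Split the queue into $R$ consecutive phases of $n/R+O(1)$ agents. We define one floor on $S$ per phase, working backwards:
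\[
f^R_o=\lceil\eta n/m\rceil,\qquad u^j_o=H_o(f^j)/R,\qquad f^{j-1}_o=\big\lceil(1+\eta/R)\,f^j_o\exp(u^j_o)\big\rceil .
\]
By~\eqref{eq:total}, $u_o^j\le m/(\eta R)\le\eta$ and $\sum_of^j_ou^j_o\le n/R$. Since $e^u\le1+(1+\eta)u$ on $[0,\eta]$,
\[
|f^{j-1}|\le(1+\eta/R)\big(|f^j|+(1+\eta)n/R\big)+m .
\]
Hence $|f^0|\le e^\eta(1+2\eta)n+O(1)$, which is at most $(1+\varepsilon)n$ for large $n$. Order $f^0$, rounded up to whole dishes.

The agents of phase $j$ form a uniformly random subset of its size, and each $h_{io}(f^j)$ is $O(1/n)$. The sum of these numbers over the phase has mean $u_o^j+O(1/n)$ and variance $O(1/n)$. So with probability $1-o(1)$ over the order, for all $j$ and $o$,
\[
f_o^{j-1}\prod_{i\text{ in phase }j}\big(1-h_{io}(f^j)\big)\ge\Big(1+\frac{\eta}{2R}\Big)f_o^j .
\]
Fix such an order, and apply Lemma~\ref{lem:survival} to the agents of phase $j$. If the phase starts with a stock at least $f^{j-1}$, the stock stays at least $f^j$ throughout the phase with probability $1-e^{-\Omega(n)}$. A union bound over the $R$ phases completes the proof.
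\end{proof}

\subsection*{A Shared Ranking}

\begin{proof}[Proof of Theorem~\ref{thm:ranking}]
\emph{The deterministic limit.} Generate the ranking by giving the servings independent uniform labels in $[0,1]$, with low labels taken first. Ordering enough of each option for everyone is valid, so the smallest valid menus for $kT_D$ have size $O(k)$. As in Lemma~\ref{lem:limit}, divide them by $k$ and let $c$ be a subsequential limit. The groups at the leaves force $c_o\ge1$.

The number of servings of $o$ with label at most $\theta$, divided by $k$, converges in probability to $c_o\theta$, uniformly over $\theta\in[0,1]$. In the limit, each option therefore has a \emph{level} $\ell_o$, initially $0$, below which it has been eaten. Serving the group $A$ replaces $\ell_o$ by $\max\{\ell_o,\theta\}$ for $o\in A$, where the \emph{water level} $\theta$ solves
\[
\sum_{o\in A}c_o\max\{\theta-\ell_o,0\}=n_A .
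\]
If some sequence of distinct groups reached $\theta>1$, an agent would go hungry with probability tending to $1$. So this never happens. Note also that adding a constant to all levels in a subtree adds the same constant to the water levels of the groups then served inside it.

We show that $|c|>D^2B^D/32$. Since $T_D$ has $(D+1)B^D$ agents, this proves the theorem. Suppose otherwise.

\medskip\noindent\emph{Choosing a path.} As a reference run, serve all groups in order of increasing height. For an internal node $v$, let $\theta_v\le1$ be the water level when half of its group has been served. Call $v$ \emph{low} if $\theta_v\le2/D$. The first halves of the groups at low nodes eat only food with label at most $2/D$. Writing $d(v)$ for the height of $v$, we get
\[
\sum_{v\text{ low}}\frac{B^{d(v)}}2\le\frac{2|c|}{D}\le\frac{DB^D}{16}.
\]
A uniformly random root-to-leaf path contains $v$ with probability $B^{d(v)-D}$, so it contains at most $D/8$ low nodes in expectation. With probability at least $3/4$, at least $D/2$ of its $D$ internal nodes are not low.

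For $d<D$, the node $u$ of height $d$ on the path has $\E[c(A^u)]\le D^2B^d/32$. By Markov's inequality, $c(A^u)>B^{d+1}/2$ with probability at most $1/(16D)$. We can therefore fix a path that has at least $D/2$ internal nodes that are not low, and on which every node $u$ other than the root has $c(A^u)\le B^{d(u)+1}/2$.

\medskip\noindent\emph{The bad order.} Start again from level $0$ and walk down this path. On reaching an internal node $v$, all options in $A^v$ have a common level $x$, and no group in the subtree of $v$ has been served. Let $u$ be the next node on the path. Serve the subtrees of the other children in order of increasing height, and then serve the group of $v$.

Just before that last group, the levels on $A^v\setminus A^u$ equal those at the same point of the reference run, plus $x$. Raising the water to $x+\theta_v$ thus uses at most $B^{d(v)}/2$ food from $A^v\setminus A^u$. It uses $\theta_vc(A^u)\le B^{d(v)}/2$ food from $A^u$. The group eats $B^{d(v)}$ in total, so the options in $A^u$ end at a common level of at least $x+\theta_v$.

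At the end of the path, the level exceeds $(D/2)(2/D)=1$. This is a contradiction.
\end{proof}

\end{document}
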